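\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\R^{n\times n}}

\title{Lipschitz Continuous Recovery of Low-Rank Matrices Requires
Quadratically Many Measurements in the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n\times n$ matrix of rank $r$ can be recovered from $O(nr)$ linear measurements, with an error bound in the nuclear norm that extends to approximately low-rank matrices. We ask how many measurements are needed if the reconstruction must also be a Lipschitz function of the signal in this norm, with a dimension-free constant. The answer is $\Theta(\min\{nr^2,n^2\})$. In particular, for $r\geq\sqrt n$ no more than a constant factor of compression is possible. The lower bound holds for every linear measurement map and every reconstruction method, including neural networks of any size, even if a constant relative error is allowed. For $r\leq\sqrt n$ and $m\gtrsim nr$ measurements, the best Lipschitz constant has order $1+r\sqrt{n/m}$, and ReLU networks with two hidden layers and no biases attain this order. Sparse vectors behave differently: a network of polynomial size recovers all $s$-sparse vectors from $s\,\mathrm{polylog}(n)$ suitable measurements with $\ell_1$ Lipschitz constant $3$. We also settle a question of Bamberger, Heckel and Krahmer on noise measured in the $\ell_1$ norm.
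\end{abstract}

\section{Introduction}

Consider the problem of recovering a matrix $X\in\M$ of rank at most $r$ from linear measurements $\A X\in\R^m$. For Gaussian measurements with $m\geq Cnr$, nuclear norm minimization gives a reconstruction function $f$ such that
\begin{equation}\label{eq:io}
\|f(\A X)-X\|_*\leq C\,d_*(X,U_r)\qquad\text{for all }X\in\M,
\end{equation}
where $d_*(X,U_r)$ is the nuclear norm distance from $X$ to the set $U_r$ of matrices of rank at most $r$ \cite{CP,KKRT}. This is the usual meaning of stable recovery in compressed sensing.

For neural networks, stability is more often expressed through Lipschitz constants, and large Lipschitz constants are a central concern about their use in inverse problems \cite{GAHA}. The quantity corresponding to \eqref{eq:io} is
\[
\Lip_*(f\circ\A):=\sup_{X\neq X'}\frac{\|f(\A X)-f(\A X')\|_*}{\|X-X'\|_*}.
\]
By the singular value decomposition, this is the largest factor by which the reconstruction amplifies a rank-one change of the signal. If $f$ is exact on $U_r$, a bound on $\Lip_*(f\circ\A)$ implies \eqref{eq:io}. The choice of norm is dictated by the problem. In the Frobenius norm, even \eqref{eq:io} requires of order $n^2$ measurements, by the argument of \cite{CDD}.

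Bamberger, Heckel and Krahmer \cite{BHK} proved that ReLU networks with two hidden layers and no biases solve a large class of inverse problems robustly. They extend the inverse of the measurement map to a Lipschitz function by Kirszbraun's theorem and then approximate the extension. In their explanation of why robust networks may have large Lipschitz constants, the large gradients enter in the approximation step. Kirszbraun's theorem needs Euclidean norms, and in \cite[Remark 4.5]{BHK} they identify this restriction as the cause of the losses in their bound for low-rank matrices.

This leads to the question studied here. Can a robust reconstruction always be replaced by a Lipschitz one, in the norms that belong to the problem, at least if we may design the measurements and use arbitrarily large networks?

\subsection{Contributions of this work}

For low-rank matrices the answer is no. Our main theorem shows that $\Lip_*(f\circ\A)\leq L$ forces
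\[
m\geq c\,\min\{nr^2,n^2\}/L^2
\]
for every linear $\A$ and every $f$ with relative error at most $1/2$ on $U_r$. We construct a reconstruction function that matches this bound for large constant $L$, and over the whole range $nr\lesssim m\lesssim nr^2$ when $r\leq\sqrt n$. The lower bound also applies to the tomography of low-rank quantum states in the trace distance.

Low-rank matrices and sparse vectors usually obey parallel theorems. Here they do not. We show that $s\,\mathrm{polylog}(n)$ measurements suffice for $\ell_1$ Lipschitz recovery of $s$-sparse vectors, although Gaussian measurements need of order $s^2$.

Finally, we resolve both parts of the remark in \cite{BHK}. The improved error bound suggested there is true, and the Lipschitz extension proposed for proving it does not exist.

Section~\ref{sec:main} states the results. Section~\ref{sec:tools} contains two general lemmas on Lipschitz functions. Section~\ref{sec:lowrank} treats low-rank matrices, Section~\ref{sec:sparse} treats sparse vectors, and Section~\ref{sec:discussion} lists what remains open.

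\subsection{Related work}

\paragraph{Lipschitz reconstruction functions.}
Kirszbraun's theorem has been used to obtain Lipschitz decoders in compressed sensing \cite{WV,CDPW}, in phase retrieval \cite{BZ}, and for positive homogeneous inverse problems \cite{BHK}. Both \cite[Remark 5]{WV} and \cite{CDPW} point out the difficulty with other norms. Dimension-free extension from subsets of $\ell_1$ to $\ell_2$ fails in general \cite{JL}. Such counterexamples concern particular subsets of particular spaces, whereas a lower bound on $m$ has to hold for every choice of measurements. We know of no earlier lower bound for Lipschitz recovery in the nuclear norm beyond the order $nr$.

\paragraph{Dimension reduction in the nuclear norm.}
Naor, Pisier and Schechtman \cite{NPS} showed that some finite subsets of the trace class do not embed into its low-dimensional subspaces. Our obstruction is different. By \eqref{eq:io} for rank $2r$, the set $U_r$ does embed with constant distortion into a quotient of $(\M,\|\cdot\|_*)$ of dimension $O(nr)$. We show that the inverse of this embedding has no good Lipschitz extension.

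\paragraph{Methods.}
Linearizing a Lipschitz map by averaging goes back to Lindenstrauss \cite{Lin}. Lemma~\ref{lem:khintchine} is a form of the noncommutative Khintchine inequality \cite{LPP} for chaos of order two \cite{HP}. We include a direct proof, which adapts the truncation argument of \cite{HM}. Our upper bound modifies singular value projection \cite{JMD}. The construction for sparse vectors uses the hashing and halving strategy of \cite{GSTV}; the new point is that each stage can be made almost nonexpansive.

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms of a matrix. Adjoints refer to the Frobenius inner product. The singular values of $X$ are $\sigma_1(X)\geq\sigma_2(X)\geq\dots$, continued by zeros. We put
\[
\|X\|_{(r,p)}:=\Big(\sum_{i\leq r}\sigma_i(X)^p\Big)^{1/p},
\qquad
\widehat X:=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.
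\]
Applying an odd function to the symmetric matrix $\widehat X$ amounts to applying it to the singular values of $X$. The set of $s$-sparse vectors is $\Sigma_s$. A function is positive homogeneous if $f(\lambda y)=\lambda f(y)$ for $\lambda\geq0$, and a network is unbiased if all its biases are zero. The letters $c,C$ denote positive universal constants that may change from line to line.

\section{Main Results}\label{sec:main}

\subsection{ReLU networks reconstructing low-rank matrices}

We begin with the consequences for networks. The first one holds for all depths, widths and weights.

\begin{corollary}[Impossibility result for networks of any size]\label{cor:lower}
Let $n\geq4$ and $1\leq r\leq\sqrt n$, and let $\A:\M\to\R^m$ be linear. If a network $f$ satisfies $\|f(\A X)-X\|_*\leq\frac12\|X\|_*$ on $U_r$, then
\[
\Lip_*(f\circ\A)\geq\frac r{46}\sqrt{\frac nm}.
\]
\end{corollary}

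Two hidden layers are enough to attain this order.

\begin{corollary}\label{cor:upper}
Let $Cnr\leq m\leq n^2$, and let $\A$ have independent $N(0,1/m)$ entries. With probability at least $1-2e^{-nr}$, for every $\delta>0$ there is an unbiased ReLU network $f$ with two hidden layers such that
\begin{equation}\label{eq:robust}
\|f(\A X+e)-X\|_*\leq\delta\|X\|_*+C\,d_*(X,U_r)+C\sqrt r\,\|e\|_2
\end{equation}
for all $X\in\M$ and $e\in\R^m$, and
\[
\Lip_*(f\circ\A)\leq C\Big(1+r\sqrt{\frac nm}\Big).
\]
If $f$ need not be a network, one can take $\delta=0$.
\end{corollary}

For $m$ of order $nr$ and $r\leq\sqrt n$, the factor in front of $d_*(X,U_r)$ is universal, while the best Lipschitz constant has order $\sqrt r$.

\subsection{General reconstruction functions}

Corollary~\ref{cor:lower} is a special case of our main theorem.

\begin{theorem}\label{thm:lower}
Let $1\leq r\leq n/2$ and $\delta\in[0,1)$. Let $\A:\M\to\R^m$ be linear, and let $f:\R^m\to\M$ be any function with
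\begin{equation}\label{eq:accuracy}
\|f(\A X)-X\|_*\leq\delta\|X\|_*\qquad\text{for all }X\in U_r.
\end{equation}
If $\Lip_*(f\circ\A)\leq L$, then
\[
m\geq\frac{(1-\delta)^2}{512\,L^2}\,\min\{nr^2,n^2\}.
\]
The same holds if \eqref{eq:accuracy} is assumed in the Frobenius norm instead.
\end{theorem}

The upper bound needs only the restricted isometry property.

\begin{theorem}\label{thm:upper}
Suppose that $\big|\|\A X\|_2^2-\|X\|_F^2\big|\leq\theta\|X\|_F^2$ on $U_{5r}$, where $\theta\leq c$. Then there is a positive homogeneous $f:\R^m\to U_{2r}$ with $f(\A X)=X$ on $U_r$ such that
\[
\|f(y)-f(y')\|_F\leq C\|y-y'\|_2\quad\text{for all }y,y',
\qquad
\Lip_*(f\circ\A)\leq C(1+\theta\sqrt r).
\]
It is the limit of an iteration that uses one singular value decomposition per step and halves the Frobenius error in each step.
\end{theorem}

Thus, for every sufficiently large constant $L$ and all $r\leq n/2$, the least number of measurements allowing exact recovery on $U_r$ with Lipschitz constant $L$ is $\Theta(\min\{nr^2,n^2\})$. For the upper bound, take $m$ of order $nr^2$ in Corollary~\ref{cor:upper}, or measure all entries if that is cheaper.

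Positivity of the signal does not help. A state is a positive semidefinite Hermitian matrix of trace one.

\begin{theorem}\label{thm:states}
Let $1\leq r\leq n/2$. Let $\A$ be a real-linear map from the Hermitian $2n\times2n$ matrices to $\R^m$, and let $f$ map $\R^m$ to Hermitian matrices. Suppose that $f\circ\A$ fixes all states of rank at most $r$ and is $L$-Lipschitz in $\|\cdot\|_*$ on the set of states. Then $m\geq\min\{nr^2,n^2\}/(512L^2)$.
\end{theorem}

By comparison, $nr\,\mathrm{polylog}(n)$ random Pauli expectation values suffice for stable recovery in the usual sense \cite{Liu}.

\subsection{ReLU networks reconstructing sparse signals}

The analogue of Theorem~\ref{thm:lower} for sparse vectors is false.

\begin{theorem}\label{thm:sparse}
Let $n\geq2$ and $1\leq s\leq n$. There are a matrix $A\in\R^{m\times n}$ with $m\leq Cs\log^2(n)\log^8(2s)$ and an unbiased ReLU network $f$ with at most $n^C$ neurons such that $f(Ax)=x$ on $\Sigma_s$ and
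\[
\|f(Ax)-f(Ax')\|_1\leq3\|x-x'\|_1\qquad\text{for all }x,x'\in\R^n.
\]
\end{theorem}

The design of $A$ matters here; see Remark~\ref{rem:gaussian}.

\subsection{Noise measured in the $\ell_1$ norm}

The low-rank result in \cite[Corollary 4.4]{BHK} rests on the inequality
\begin{equation}\label{eq:rip1}
c_1\|X\|_F\leq\tfrac1m\|\A X\|_1\leq c_2\|X\|_F\qquad\text{for all }X\in U_{2r}.
\end{equation}
For example, it holds with universal $c_1,c_2>0$ and high probability for $m\geq Cnr$ measurements $a_j^TXb_j$ with independent standard Gaussian vectors \cite{CZ}.

\begin{theorem}\label{thm:l1}
Let $1\leq r\leq n$ and $\delta\in(0,1)$, and assume \eqref{eq:rip1}.
\begin{enumerate}
\item[(a)] There is an unbiased ReLU network $f$ with two hidden layers such that for all $X$ and $e$,
\[
\|f(\A X+e)-X\|_F\leq\delta\|X\|_F+\Big(1+\frac{2c_2}{c_1}\Big)d_*(X,U_r)+\frac{3}{c_1m}\|e\|_1.
\]
\item[(b)] If a function $f$ satisfies $\|f(\A X)-X\|_F\leq\delta\|X\|_F$ on $U_r$ and $\|f(y)-f(y')\|_F\leq\frac Lm\|y-y'\|_1$ on $\R^m$, then $L\geq\frac{1-\delta}{c_2}\sqrt{2nr/\pi}$.
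\end{enumerate}
\end{theorem}

Part (a) removes both losses discussed in \cite[Remark 4.5]{BHK}. Part (b) shows that, for $m$ of order $nr$, every Lipschitz extension of the inverse loses a factor of order $\sqrt m$.

\section{Lipschitz Functions and Networks}\label{sec:tools}

The first lemma replaces an approximate Lipschitz inverse by a linear map. We keep track only of a trace, which is why any $\delta<1$ is allowed.

\begin{lemma}\label{lem:linearize}
Let $E,Y$ be finite-dimensional real normed spaces, $\iota:E\to Y$ linear, and $F:Y\to E$ an $L$-Lipschitz function. Suppose that $|F(\iota x)-x|\leq\delta|x|$ on $E$ for some norm $|\cdot|$, possibly different from the given one. Then there is a linear map $P:Y\to E$ of norm at most $L$ with
\[
\tr(P\iota)\geq(1-\delta)\dim E.
\]
If $F$ is invariant under translations by a subspace, then $P$ vanishes on that subspace.
\end{lemma}

\begin{proof}
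Convolve $F$ with a smooth probability density supported in the ball of radius $\epsilon$. The resulting smooth functions $F_\epsilon$ are $L$-Lipschitz, have the same translation invariances, and converge uniformly to $F$ as $\epsilon\to0$.

Let $x\in E$ be random with density proportional to $e^{-|x|}$. The derivative $\xi_x$ of $|\cdot|$ at $x$ exists almost surely. It has dual norm one and satisfies $\xi_x(x)=|x|$. For any smooth Lipschitz $H:E\to E$, integration by parts gives $\E\tr DH(x)=\E\,\xi_x(H(x))$. The case $H(x)=x$ shows that $\E|x|=\dim E$. Hence $P_\epsilon:=\E\,DF_\epsilon(\iota x)$ satisfies
\[
\tr(P_\epsilon\iota)=\E\,\xi_x(F_\epsilon(\iota x))\geq(1-\delta)\dim E-o(1).
\]
Each $P_\epsilon$ has norm at most $L$ and vanishes on the subspace in question. Let $P$ be a limit point as $\epsilon\to0$.
\end{proof}

To pass from functions to networks, we use the theorem of Brunck, Hertrich, Ruess, Stade and Yehudayoff \cite{BHRSY}: every continuous piecewise affine function on $\R^m$ with finitely many pieces is represented exactly by a ReLU network with two hidden layers. It is needed only for the number of layers in Corollary~\ref{cor:upper}.

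\begin{lemma}\label{lem:network}
Let $F:\R^m\to\R^N$ be positive homogeneous and $L$-Lipschitz for a given pair of norms. For every $\epsilon>0$ there is an unbiased ReLU network $\tilde F$ with two hidden layers that is $(L+\epsilon)$-Lipschitz for these norms and satisfies $\|\tilde F(y)-F(y)\|_2\leq\epsilon\|y\|_2$ for all $y$.
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian $m\times m$ matrix and put $F_t(y)=\E F(y+tGy)$. This function is positive homogeneous. It is smooth away from $0$, since $Gy$ is Gaussian with covariance $\|y\|_2^2I$. As $t\to0$, its Lipschitz constant is at most $L+O(t)$, and $\|F_t(y)-F(y)\|_2=O(t)\|y\|_2$. Fix a small $t>0$.

Take the standard triangulation of the boundary of $[-1,1]^m$ with mesh $h$. On the cone over each simplex, let $\tilde F$ be the linear map that agrees with $F_t$ at the vertices $v_0,\dots,v_{m-1}$. By homogeneity, $DF_t(v_0)v_0=F_t(v_0)$. The differences of consecutive vertices are $h$ times the coordinate vectors of a facet. Taylor's theorem therefore shows that this linear map is $DF_t(v_0)+O(h)$, uniformly over the simplices. So $\tilde F$ satisfies both estimates for small $h$.

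Represent $\tilde F$ with two hidden layers by \cite{BHRSY}. As in \cite{BHK}, letting $\lambda\to\infty$ in $\tilde F(y)=\tilde F(\lambda y)/\lambda$ removes the biases.
\end{proof}

\section{Low-Rank Matrix Recovery}\label{sec:lowrank}

\subsection{Restricted Isometries}

Hard thresholding of singular values is discontinuous. Soft thresholding is also unsuitable, because a scalar function with a corner need not act on matrices with a dimension-free Lipschitz constant in the nuclear norm \cite{Dav}. We use a smooth function and an averaged threshold.

\begin{lemma}\label{lem:threshold}
There are a universal constant $K\geq1$ and a positive homogeneous map $\Theta:\M\to U_{2r}$, equal to the identity on $U_r$, such that
\[
\|\Theta(X)-\Theta(X')\|_*\leq K\|X-X'\|_{(r,1)},\qquad
\|\Theta(X)-\Theta(X')\|_F\leq K\|X-X'\|_{(r,2)}.
\]
\end{lemma}

\begin{proof}
Fix an odd, smooth, compactly supported $\psi$ with $\psi(t)=t$ on $[-1,1]$. For $\tau>0$, let $\Theta_\tau$ apply $\sigma\mapsto\sigma-\tau\psi(\sigma/\tau)$ to the singular values. Let $\Theta_0$ be the identity. Define
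\[
\tau(X)=\frac1r\sum_{i=r+1}^{2r}\sigma_i(X),\qquad\Theta(X)=\Theta_{\tau(X)}(X).
\]
This map is positive homogeneous, and $\tau(X)=0$ on $U_r$. Since $\tau(X)\geq\sigma_{2r}(X)$, the matrix $\Theta_\tau(X)$ has rank at most $2r$ whenever $\tau\geq\tau(X)$.

Let $p\in\{1,2\}$. By Fourier inversion, $\psi(t)=\int a(\xi)e^{i\xi t}\,d\xi$ with $\int|\xi a(\xi)|\,d\xi<\infty$. For symmetric matrices $S,S'$,
\[
e^{iS}-e^{iS'}=i\int_0^1e^{iuS}(S-S')e^{i(1-u)S'}\,du.
\]
So $S\mapsto\tau\psi(S/\tau)$ is $C$-Lipschitz in every unitarily invariant norm. Applying this to $\widehat X,\widehat{X'}$ and the norm $\|\cdot\|_{(2r,p)}$ shows that $\Theta_\tau$ is $C$-Lipschitz in $\|\cdot\|_{(r,p)}$, uniformly in $\tau$.

Assume $\tau:=\tau(X)\leq\tau':=\tau(X')$, and write
\[
\Theta(X')-\Theta(X)=\big[\Theta_{\tau'}(X')-\Theta_{\tau'}(X)\big]+\big[\Theta_{\tau'}(X)-\Theta_\tau(X)\big].
\]
The first bracket has rank at most $4r$, so its Schatten $p$-norm is at most $C\|X-X'\|_{(r,p)}$. The second has rank at most $2r$. Its operator norm is at most $C(\tau'-\tau)$, because $\psi(t)-t\psi'(t)$ is bounded. Finally, Mirsky's inequality for singular values gives
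\[
\tau'-\tau\leq r^{-1}\|X-X'\|_{(r,1)}\leq r^{-1/p}\|X-X'\|_{(r,p)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $\theta\leq1/(2K)$ and put $\mathcal E=I-\A^*\A$. The norm $\|Z\|_{(r,2)}$ is the largest inner product of $Z$ with a matrix in $U_r$ of Frobenius norm one. The hypothesis and polarization therefore give
\begin{equation}\label{eq:polar}
\|\mathcal EZ\|_{(r,2)}\leq\theta\|Z\|_F\quad(Z\in U_{4r}),
\qquad
\|\A^*y\|_{(r,2)}\leq\sqrt2\,\|y\|_2.
\end{equation}
Splitting an arbitrary $H$ into rank-one terms, we also get $\|\mathcal EH\|_{(r,2)}\leq\theta\|H\|_*$ and $\|\A H\|_2\leq\sqrt2\,\|H\|_*$.

By Lemma~\ref{lem:threshold} and \eqref{eq:polar}, the map
\[
Z\mapsto\Theta(\mathcal EZ+\A^*y)
\]
is a $\frac12$-contraction of the closed set $U_{2r}$ in the Frobenius norm. Let $f(y)$ be its fixed point. Uniqueness shows that $f$ is positive homogeneous and that $f(\A X)=X$ on $U_r$. Subtracting two fixed point equations gives $\|f(y)-f(y')\|_F\leq2\sqrt2K\|y-y'\|_2$.

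Now let $H=X-X'$ and $D=f(\A X)-f(\A X')$. Then $D\in U_{4r}$ and $\|D\|_F\leq4K\|H\|_*$. In the two fixed point equations, the arguments of $\Theta$ differ by $H-\mathcal EH+\mathcal ED$. Since $\|\cdot\|_{(r,1)}\leq\sqrt r\,\|\cdot\|_{(r,2)}$, we obtain
\[
\|D\|_*\leq K\big(\|H\|_*+\theta\sqrt r\,\|H\|_*+\theta\sqrt r\,\|D\|_F\big)\leq C(1+\theta\sqrt r)\|H\|_*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
For a symmetric set $T$ of unit vectors with Gaussian width $w$, the matrix deviation inequality \cite{LMPV} gives $\sup_{X\in T}|\|\A X\|_2-1|\leq C(w+u)/\sqrt m$ with probability at least $1-2e^{-u^2}$. The unit vectors in $U_{10r}$ have width at most $2\sqrt{10nr}$. With $u=\sqrt{nr}$, Theorem~\ref{thm:upper} thus applies with $2r$ in place of $r$ and $\theta\leq C\sqrt{nr/m}$. It yields a function $f$ with the required Lipschitz constant.

Split the singular value decomposition of $X$ into consecutive groups $X_1,X_2,\dots$ of $r$ terms. Then
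\[
\|\A(X-X_1-X_2)\|_2\leq\sqrt2\sum_{j\geq3}\|X_j\|_F\leq\sqrt{2/r}\sum_{j\geq2}\|X_j\|_*=\sqrt{2/r}\;d_*(X,U_r).
\]
Since $f$ recovers $X_1+X_2$, the matrix $f(\A X+e)-X_1-X_2$ has Frobenius norm at most $C(r^{-1/2}d_*(X,U_r)+\|e\|_2)$. Its rank is at most $6r$, so \eqref{eq:robust} holds with $\delta=0$.

The map $\A$ is almost surely onto. Hence $\Lip_*(f\circ\A)$ is the Lipschitz constant of $f$ from the norm $y\mapsto\min\{\|X\|_*:\A X=y\}$ to the nuclear norm. Apply Lemma~\ref{lem:network} to these norms, with $\epsilon$ small, and use $\|\A X+e\|_2\leq\sqrt2\|X\|_*+\|e\|_2$.
\end{proof}

\subsection{Lower Bounds}

The matrices with a fixed $r$-dimensional column space form a subspace contained in $U_r$. We choose a column space that the measurements see weakly and linearize the reconstruction along this subspace. To see where $r^2$ comes from, consider Gaussian measurements and least squares on the subspace. A random unit rank-one matrix then produces an output of Frobenius norm about $\sqrt{nr/m}$. This output is spread over $r$ singular values, so its nuclear norm is about $r\sqrt{n/m}$. The next two lemmas show that, for $r\leq\sqrt n$, no other choice of measurements and linear inverse does better.

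Let $g,h\in\R^n$ be independent standard Gaussian vectors. For a linear map $Q:\M\to\R^{r\times n}$, put $Z=Q(gh^T)$ and define positive semidefinite matrices $\Gamma_1(Q),\Gamma_2(Q)$ by
\[
w^T\Gamma_1(Q)w=\E\|Q(wh^T)\|_F^2,\qquad w^T\Gamma_2(Q)w=\E\|Q(gw^T)\|_F^2.
\]
We use the norm $\nu$ given by
\[
\nu(Q)^2=\max\big\{\|\E ZZ^T\|,\ \|\E Z^TZ\|,\ r\|\Gamma_1(Q)\|,\ r\|\Gamma_2(Q)\|\big\}.
\]

\begin{lemma}\label{lem:khintchine}
All linear maps $P,Q:\M\to\R^{r\times n}$ satisfy
\[
\tr(PQ^*)\leq8\,\nu(Q)\,\E\|P(gh^T)\|_*.
\]
\end{lemma}

\begin{proof}
Let $\nu(Q)\leq1$. Put $Q_{ij}=Q(e_ie_j^T)$, $S_{ij}=\widehat{Q_{ij}}$ and $S=\widehat Z=\sum_{i,j}g_ih_jS_{ij}$.

\textbf{Step 1: Block matrices.}
We claim that
\begin{equation}\label{eq:blocks}
\Big\|\sum_{i,j}S_{ij}^2\Big\|\leq1,\qquad\big\|(S_{ij})_{i,j}\big\|\leq1.
\end{equation}
The first matrix is block diagonal with blocks $\E ZZ^T$ and $\E Z^TZ$. The norm of the second is the larger of the norms of $(Q_{ij})_{i,j}$ and $(Q_{ji})_{i,j}$. The rows of $(Q_{ij})_{i,j}$ are indexed by pairs $(i,a)$ with $a\leq r$. For fixed $a$, these rows form a matrix whose squared norm is at most $\|\Gamma_1(Q)\|\leq1/r$. Stacking the $r$ matrices gives norm at most one. The same argument with $\Gamma_2$ applies to $(Q_{ji})_{i,j}$.

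\textbf{Step 2: Products.}
We show that, for coefficient matrices of compatible size,
\begin{equation}\label{eq:product}
\E\|SB\|_F^2\leq
\begin{cases}
9\,\E\|B\|_F^2&\text{if }B=\sum_{i,j}g_ih_jB_{ij},\\
3\,\E\|B\|_F^2&\text{if }B=\sum_jh_jB_j.
\end{cases}
\end{equation}
Write $\row$ and $\col$ for horizontal and vertical concatenation. For series $A=\sum_ig_iA_i$ and $B=\sum_ig_iB_i$ of order one, the Gaussian fourth moment formula and the Cauchy--Schwarz inequality give
\begin{align}
\E\|AB\|_F^2
&=\Big\|\sum_iA_iB_i\Big\|_F^2+\sum_{i,k}\|A_iB_k\|_F^2+\sum_{i,k}\langle A_iB_k,A_kB_i\rangle\notag\\
&\leq\|\row(A_i)\col(B_i)\|_F^2+2\|\col(A_i)\row(B_i)\|_F^2\label{eq:wick1}\\
&\leq3\max\{\|\row(A_i)\|,\|\col(A_i)\|\}^2\;\E\|B\|_F^2.\label{eq:wick2}
\end{align}
Let $S_i=\sum_jh_jS_{ij}$. Both $\row(S_i)$ and $\col(S_i)$ are series of order one in $h$. By \eqref{eq:blocks} and the symmetry of the $S_{ij}$, the horizontal and vertical concatenations of their coefficients have norm at most one. The first case of \eqref{eq:product} follows by applying \eqref{eq:wick1} in $g$, and then \eqref{eq:wick2} in $h$ to both resulting terms. In the second case, the expectation over $g$ equals $\|\col(S_i)B\|_F^2$, and we apply \eqref{eq:wick2} in $h$.

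\textbf{Step 3: Truncation.}
Let $\varphi(t)=t-4\sin(t/4)$, so that $|\varphi'(t)|\leq|t|/4$ and $|\varphi(t)|\leq t^2/8$. Since $\varphi$ is odd, $\varphi(S)=\widehat Y$ for a random $r\times n$ matrix $Y$, and $\|Z-Y\|\leq4$. Define a linear map $R$ by
\[
R(e_ie_j^T)=R_{ij}:=\E[g_ih_jY].
\]
We claim that $\nu(R)\leq1/2$. For a unit vector $\xi$, Bessel's inequality and \eqref{eq:product} with $B=S\xi$ give
\[
\sum_{i,j}\|\widehat{R_{ij}}\,\xi\|_2^2\leq\E\|\varphi(S)\xi\|_2^2\leq\frac1{64}\E\|S^2\xi\|_2^2\leq\frac9{64}.
\]
This bounds the first two terms in $\nu(R)^2$.

For the third, let $w$ be a unit vector and let $\partial$ denote differentiation with respect to $g$ in direction $w$. In an eigenbasis of $S$, with eigenvalues $\lambda_k$, the $(k,l)$ entry of $\partial\varphi(S)$ is that of $\partial S$ multiplied by
\[
\int_0^1\varphi'\big(u\lambda_k+(1-u)\lambda_l\big)\,du.
\]
The square of this factor is at most $(\lambda_k^2+\lambda_l^2)/32$. Therefore $\|\partial\varphi(S)\|_F^2\leq\frac1{16}\|S\,\partial S\|_F^2$. Since $\partial S$ is a series in $h$ alone, \eqref{eq:product} yields
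\[
\E\|\partial Y\|_F^2\leq\frac3{16}\E\|\partial Z\|_F^2=\frac3{16}\,w^T\Gamma_1(Q)w\leq\frac3{16r}.
\]
By Gaussian integration by parts and Bessel's inequality,
\[
w^T\Gamma_1(R)w=\sum_j\big\|\E[\langle g,w\rangle h_jY]\big\|_F^2=\sum_j\big\|\E[h_j\,\partial Y]\big\|_F^2\leq\frac3{16r}.
\]
Exchanging $g$ and $h$ gives the same bound for $\Gamma_2(R)$. This proves the claim.

\textbf{Step 4: Conclusion.}
Let $M$ be the maximum of $\tr(PQ^*)$ over $\nu(Q)\leq1$. For a maximizer $Q$,
\[
M=\E\langle P(gh^T),Z\rangle=\E\langle P(gh^T),Z-Y\rangle+\tr(PR^*)\leq4\,\E\|P(gh^T)\|_*+\frac M2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:linear}
Let $1\leq r\leq n/2$ and let $\A:\M\to\R^m$ be linear. There is a matrix $V\in\R^{n\times r}$ with orthonormal columns such that the map $\iota:\R^{r\times n}\to\M$, $\iota G=VG$, has the following property. If $m\geq nr$, and $P:\M\to\R^{r\times n}$ is linear, vanishes on $\ker\A$ and satisfies $\|PX\|_*\leq L\|X\|_*$ for all $X$, then
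\[
\tr(P\iota)\leq16L\sqrt{2m\max\{n,r^2\}}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $(\ker\A)^\perp$, and let $(W_k)$ be an orthonormal basis of this space. The matrix $N=\sum_kW_kW_k^T$ has trace at most $m$. Let the columns of $V$ be eigenvectors for its $r$ smallest eigenvalues. Then
\[
\|V^TNV\|\leq\kappa:=2m/n.
\]
Put $Q(X)=V^T\Pi(X)$. Since $Q^*=\Pi\iota$ and $P\Pi=P$, we have $\tr(PQ^*)=\tr(P\iota)$.

The matrix $gh^T$ has identity covariance in $\M$. For $Z=Q(gh^T)$, this gives $\E ZZ^T=V^TNV$. For a unit vector $\xi\in\R^n$, the number $\E\|Z\xi\|_2^2$ is the squared Hilbert--Schmidt norm of $X\mapsto V^T\Pi(X)\xi$. It is at most that of $X\mapsto V^TX\xi$, which equals $r$. As $m\geq nr$, we obtain
\begin{equation}\label{eq:marginals}
\|\E ZZ^T\|\leq\kappa,\qquad\|\E Z^TZ\|\leq\kappa,\qquad\tr\Gamma_1(Q)=\tr\Gamma_2(Q)=\E\|Z\|_F^2\leq\kappa r.
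\end{equation}

A change of variables turns the trace bounds into operator norm bounds. For $k=1,2$, let
\[
D_k=I+\frac n{\kappa r}\Gamma_k(Q),\qquad\text{so that }\tr D_k\leq2n,
\]
and define
\[
Q'(X)=Q(D_1^{-1/2}XD_2^{-1/2}),\qquad P'(X)=P(D_1^{1/2}XD_2^{1/2}).
\]
The two substitutions are self-adjoint and inverse to each other, so $\tr(P'Q'^*)=\tr(PQ^*)$. Each $D_k^{-1/2}$ is a contraction, and composing with a contraction does not increase a Hilbert--Schmidt norm. Hence the first two bounds in \eqref{eq:marginals} remain true for $Q'$, and
\[
\Gamma_k(Q')\preceq D_k^{-1/2}\Gamma_k(Q)D_k^{-1/2}\preceq\frac{\kappa r}nI.
\]
It follows that $\nu(Q')^2\leq\kappa\max\{1,r^2/n\}$. On the other hand,
\[
\E\|P'(gh^T)\|_*\leq L\,\E\|D_1^{1/2}g\|_2\;\E\|D_2^{1/2}h\|_2\leq2nL.
\]
Lemma~\ref{lem:khintchine} now gives $\tr(P\iota)\leq16nL\sqrt{\kappa\max\{1,r^2/n\}}$, which is the assertion.
\end{proof}

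\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $V$ and $\iota$ from Lemma~\ref{lem:linear} and put $F(X)=V^Tf(\A X)$. This function is $L$-Lipschitz for the nuclear norms and invariant under translations by $\ker\A$. Every $VG$ belongs to $U_r$, so $|F(\iota G)-G|\leq\delta|G|$, where $|\cdot|$ is the norm in which accuracy is assumed. If $\A\iota G=0$, then $F(\iota G)=F(0)=0$, and thus $G=0$. This shows that $m\geq nr$. Lemmas~\ref{lem:linearize} and \ref{lem:linear} yield
\[
(1-\delta)nr\leq16L\sqrt{2m\max\{n,r^2\}}.
\]
Squaring proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:states}]
For real $Y\in\M$, let $\A_0Y=\A\widehat Y$. Take $V$ and $\iota$ from Lemma~\ref{lem:linear} for $\A_0$. For $t>0$, consider the open convex set of matrices $Y=VG+H$ with $G\in(-1,1)^{r\times n}$ and $\|H\|_F<t$. On this set, define
\[
X_t(Y)=\begin{pmatrix}VV^T&tY\\tY^T&0\end{pmatrix}+t^2(nr+1)I.
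\]
We compare it with the positive semidefinite matrix of rank $r$
\[
X'=\begin{pmatrix}V\\tG^T\end{pmatrix}\begin{pmatrix}V\\tG^T\end{pmatrix}^T.
\]
Since $\|t\widehat H\|\leq t^2$ and $\|G\|^2\leq nr$, the difference $X_t(Y)-X'$ is positive semidefinite and of size $O(t^2)$. Here the implied constants may depend on $n$ and $L$. The trace $T$ of $X_t(Y)$ does not depend on $Y$, and $X_t(Y)/T$ is a state within $O(t^2)$ of a state of rank $r$. Therefore
\[
Tf\big(\A X_t(Y)/T\big)=X_t(Y)+O(t^2).
\]
Let $F_t(Y)$ be $t^{-1}V^T$ times the real part of the upper right block of the left side. Then $F_t(VG+H)=G+O(t)$, and $F_t(Y)$ depends only on $\A_0Y$. Moreover, $F_t$ is $L$-Lipschitz for the nuclear norms. Indeed, $\|\widehat Y\|_*=2\|Y\|_*$, and an off-diagonal block of a Hermitian matrix has at most half its nuclear norm.

Let $P_t$ be the average of the almost everywhere defined derivative $DF_t(VG+H)$ over independent uniform $G$ and $H$. It has norm at most $L$ and vanishes on $\ker\A_0$. The fundamental theorem of calculus in each entry of $G$ gives $P_t\iota=I+O(t)$. A limit point $P$ as $t\to0$ thus satisfies $P\iota=I$. In particular $m\geq nr$, and Lemma~\ref{lem:linear} applies with $\tr(P\iota)=nr$.
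\end{proof}

\subsection{Robustness}

In \cite[Section 4.4]{BHK}, large difference quotients at a signal are confined to perturbations below the approximation error $\delta$. The large Lipschitz constants of Theorem~\ref{thm:lower} persist when $\delta=0$, and they then occur arbitrarily close to the signal set.

To see this, let $2\leq r\leq n/2$, let $R=f\circ\A$ be exact on $U_r$, and let $X_0$ have rank at most $r/2$. Suppose that $R$ is $L$-Lipschitz near $X_0$. By the Arzel\`a--Ascoli theorem, the maps $X\mapsto(R(X_0+tX)-X_0)/t$ have a locally uniform limit point as $t\to0$. This limit is $L$-Lipschitz, depends only on $\A X$, and is exact on $U_{\lfloor r/2\rfloor}$. Hence $L^2\geq c\min\{nr^2,n^2\}/m$. There is no conflict with \eqref{eq:io}, which controls difference quotients only when one of the two points lies in $U_r$.

The same distinction explains the two parts of Theorem~\ref{thm:l1}.

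\begin{proof}[Proof of Theorem~\ref{thm:l1}]
(a) Write $|y|=\|y\|_1/m$. Cover the sphere $|y|=1$ by finitely many open balls of radius $\eta$ with centers $y_k$. Choose $X_k\in U_r$ minimizing $|y_k-\A X_k|$ up to an additive $\eta$. If $|y-y_k|<\eta$ and $X'\in U_r$, then
\[
c_1\|X_k-X'\|_F\leq|\A X_k-\A X'|\leq2|y_k-\A X'|+\eta\leq2|y-\A X'|+3\eta.
\]
Combine the $X_k$ by a continuous partition of unity subordinate to this cover, and extend the result positive homogeneously. By convexity and scaling, we obtain a continuous $f_0$ with
\[
c_1\|f_0(y)-X'\|_F\leq2|y-\A X'|+3\eta|y|\qquad(y\in\R^m,\ X'\in U_r).
\]
By \cite[Theorem 2.5]{BHK}, every continuous positive homogeneous function can be approximated uniformly on the unit sphere by unbiased ReLU networks with two hidden layers. So such a network $f$ satisfies the same bound with $4\eta$ in place of $3\eta$. Now take $y=\A X+e$, and let $X'$ be a best rank-$r$ approximation of $X$. Splitting $X-X'$ into rank-one terms gives $|y-\A X'|\leq c_2d_*(X,U_r)+|e|$. Likewise, $|y|\leq c_2\sqrt n\|X\|_F+|e|$. The claim follows for small $\eta$.

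(b) Fix $V\in\R^{n\times r}$ with orthonormal columns. Apply Lemma~\ref{lem:linearize} to $F=V^Tf$ and $\iota G=\A(VG)$. The resulting map $P$ satisfies $\|Pe_j\|_F\leq L/m$. For a standard Gaussian $G\in\R^{r\times n}$, we get
\[
(1-\delta)nr\leq\sum_j\langle Pe_j,\iota^*e_j\rangle\leq\frac Lm\sum_j\|\iota^*e_j\|_F=\frac Lm\sqrt{\frac\pi2}\,\E\|\iota G\|_1\leq Lc_2\sqrt{\frac{\pi nr}2}.\qedhere
\]
\end{proof}

\section{Networks for Sparse Recovery}\label{sec:sparse}

We recover a sparse vector in about $\log_2s$ stages, each of which halves the sparsity of the residual. The Lipschitz constants of the stages multiply, so each must be close to one.

All maps below are built from linear maps, maxima, sorting, and the soft threshold $\soft_\tau(z)=(z-\tau)_+-(-z-\tau)_+$, where $\tau\geq0$ is computed from the input. Each of these operations is an unbiased ReLU network of polynomial size.

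\begin{lemma}\label{lem:one}
Let $K\geq2$ and $N\geq1$ be integers. There are a matrix $B$ with $N$ columns and at most $CK^4\log(2N)$ rows, and an unbiased ReLU network $D$ of size polynomial in $N$ and $K$, with the following properties. All values of $D$ are $K$-sparse, $D(Bx)=x$ on $\Sigma_1$, and $x\mapsto x-D(Bx)$ is $(1+17/K)$-Lipschitz in $\ell_1$.
\end{lemma}

\begin{proof}
For $z\in\R^N$, let $z_1^*\geq z_2^*\geq\dots$ be the magnitudes of its entries, continued by zeros. Define
\[
M(z)=z_1^*-\frac1K\sum_{i=2}^{K+1}z_i^*,\qquad
\tau(z)=\max_{1\leq q\leq N}\frac{z_1^*+\dots+z_q^*-M(z)}q,
\]
and $\Psi(z)=\soft_{\tau(z)}(z)$. The term $q=1$ gives $\tau(z)\geq z_{K+1}^*$, so $\Psi(z)$ is $K$-sparse. On $\Sigma_1$ we have $\tau=0$, and $\Psi$ is the identity. Since $\tau$ is $3$-Lipschitz in $\ell_\infty$,
\begin{equation}\label{eq:psi}
\|\Psi(z)-\Psi(z')\|_1\leq8K\|z-z'\|_\infty.
\end{equation}

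Next, $z\mapsto z-\Psi(z)$ is $(1+1/K)$-Lipschitz in $\ell_1$. This map is continuous and piecewise linear, so it suffices to consider a region where the signs, the ordering and a maximizing $q$ are fixed. There $z_q^*\geq\tau\geq z_{q+1}^*$. The map replaces the $q$ largest magnitudes by $\tau$ and keeps the other entries. Thus the column of its Jacobian belonging to $z_k^*$ has $\ell_1$ norm
\[
\Big|\frac{\partial(z_1^*+\dots+z_q^*-M)}{\partial z_k^*}\Big|+\mathbf 1_{k>q}\leq1+\frac1K.
\]

Let $B$ have unit columns whose pairwise inner products are at most $\mu=1/(2K^2)$ in magnitude. By Hoeffding's inequality, a normalized random sign matrix with $O(K^4\log(2N))$ rows has this property with positive probability. Put
\[
w(y)=\frac{\soft_{\mu\|B^Ty\|_\infty}(B^Ty)}{1-\mu},\qquad D(y)=\Psi(w(y)).
\]
For $x\in\Sigma_1$ we have $w(Bx)=x$, and hence $D(Bx)=x$.

It is enough to check the Lipschitz bound along segments from $x$ to $x+te_j$. After subdividing, the $j$-th coordinate stays in one linear piece of the soft threshold defining $w$. The threshold and all other coordinates of $B^TBx$ move by at most $\mu|t|$. Therefore
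\[
w(B(x+te_j))-w(Bx)=\chi te_j+\eta,\qquad\chi\in\{0,1\},\quad\|\eta\|_\infty\leq4\mu|t|.
\]
Without $\eta$, the residual $x-D(Bx)$ would change in $\ell_1$ by $|t|$ if $\chi=0$, and by at most $(1+1/K)|t|$ if $\chi=1$. By \eqref{eq:psi}, the term $\eta$ adds at most $32K\mu|t|=16|t|/K$.
\end{proof}

\begin{lemma}\label{lem:halve}
Let $K\geq4$, $n\geq2$ and $1\leq k\leq n$ be integers. There are a matrix $A$ with at most $CkK^8\log^2n$ rows and an unbiased ReLU network $f$ of size polynomial in $n$ and $K$ such that $x\mapsto x-f(Ax)$ maps $\Sigma_k$ into $\Sigma_{\lfloor k/2\rfloor}$ and is $(1+38/K)$-Lipschitz in $\ell_1$.
\end{lemma}

\begin{proof}
Put $d=8K^2\lceil\log_2n\rceil$ and $b=22K^2k$. Choose $d$ partitions of the $n$ coordinates into $b$ buckets by assigning all coordinates independently and uniformly. Fix a set $S$ of $k$ coordinates and reveal its $dk$ assignments one at a time. Each assignment hits an occupied bucket with conditional probability at most $k/b$. The probability of at least $\ell=dk/(4K^2)$ such events is at most
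\[
\binom{dk}{\ell}(k/b)^\ell\leq2^{-\ell}\leq n^{-2k}.
\]
By a union bound, we can fix partitions with the following property. For every $S$ of size at most $k$, there are at most $2\ell$ pairs consisting of a partition and an element of $S$ that shares its bucket with another element of $S$.

Apply Lemma~\ref{lem:one} separately to each nonempty bucket. This uses at most $CdbK^4\log n$ measurements and gives estimates $z^1(x),\dots,z^d(x)\in\R^n$, one for each partition. Every map $x\mapsto x-z^l(x)$ is $(1+17/K)$-Lipschitz. In each coordinate, let $f(Ax)$ be the average of the estimates after the $d/K$ largest and the $d/K$ smallest have been discarded. Then $x-f(Ax)$ is the same trimmed average of the vectors $x-z^l(x)$. Sorting is nonexpansive in $\ell_1$, so its Lipschitz constant is at most
\[
\frac{1+17/K}{1-2/K}\leq1+\frac{38}K.
\]

Let $x\in\Sigma_k$. A bucket with at most one nonzero entry is decoded exactly. A bucket with $q\geq2$ nonzero entries has at most $q+K\leq qK$ wrong entries. Altogether, the estimates have at most $2\ell K=dk/(2K)$ wrong entries. A coordinate of the trimmed average is wrong only if more than $d/K$ of its estimates are wrong. Hence at most $k/2$ coordinates are wrong.
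\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $T=\lfloor\log_2s\rfloor+1$ and $K=60T$. For $0\leq t<T$, take $A_t,f_t$ from Lemma~\ref{lem:halve} with $k=\lfloor s/2^t\rfloor$. Let $A$ be the vertical concatenation of the $A_t$. It has at most $CsK^8\log^2n$ rows. From $y_t=A_tx$, the network computes
\[
x^0=0,\qquad x^{t+1}=x^t+f_t(y_t-A_tx^t),
\]
and returns $x^T$. The map $x\mapsto x-x^T$ is the composition of the $T$ residual maps. It vanishes on $\Sigma_s$ and has Lipschitz constant at most $(1+38/K)^T\leq2$. So $x\mapsto x^T$ is $3$-Lipschitz.
\end{proof}

\begin{remark}\label{rem:gaussian}
Gaussian matrices cannot be used in Theorem~\ref{thm:sparse}. Let $A$ have independent $N(0,1/m)$ entries, with $s\leq m$ and $n\geq Cm$. With high probability, its columns satisfy $\|a_i\|_2\leq2$ for $i\leq s$, and $\|A^Tw\|_1\geq cn\|w\|_2/\sqrt m$ for all $w$; the latter is the standard Gaussian embedding of $\ell_2^m$ into $\ell_1^n$. Suppose that $f\circ A$ is exact on $\Sigma_s$ and $L$-Lipschitz in $\ell_1$. Lemma~\ref{lem:linearize}, applied to the first $s$ coordinates, gives a map $P=WA$ of norm at most $L$. The rows $w_i$ of $W$ satisfy $s\leq\sum_i\langle w_i,a_i\rangle\leq2\sum_i\|w_i\|_2$. Therefore
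\[
L\geq\frac1n\sum_j\|Pe_j\|_1=\frac1n\sum_i\|A^Tw_i\|_1\geq\frac{cs}{\sqrt m}.
\]
\end{remark}

\section{Discussion}\label{sec:discussion}

For low-rank matrices in the nuclear norm, the two common notions of stability have different sampling rates. An error bound relative to the signal set needs of order $nr$ measurements, and a dimension-free Lipschitz constant needs of order $\min\{nr^2,n^2\}$. Between these rates, a large Lipschitz constant does not indicate a defect of a network or of its training. Every accurate method has one, including nuclear norm minimization. For sparse vectors, the corresponding gap appears with Gaussian measurements and can be removed, up to logarithmic factors, by designing them.

Several questions remain. For $r>\sqrt n$, we have determined the number of measurements needed for a constant Lipschitz bound, but our estimates for the best Lipschitz constant with fewer measurements do not match. The networks in Corollary~\ref{cor:upper} come without a width bound, although the function they approximate is computed by a fast iteration. Finally, we do not know whether Theorem~\ref{thm:sparse} holds with $O(s\log(en/s))$ measurements.

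\end{document}
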